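# FORESEEING A SHOCK IS AS GOOD AS CHOOSING IT: CONTROLLING THE FLUID LIMIT OF TABULAR LEARNERS IN A MARKOV GAME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tabular learners with a small constant learning rate and permanent exploration play a finite ergodic Markov game. A platform sees an i.i.d. shock just before they act, and adds messages from an unlimited alphabet to their state. We prove that, in the fluid limit, it can bring the tables arbitrarily close to anything it could obtain by choosing the shocks. This assumes that initial values recur across messages, as under constant or i.i.d. initialisation.

For softmax Q-learners at low temperature, with discount factor $\gamma$ and an additive shock of range $\Delta$, we obtain a threshold for equilibrium selection in terms of $M=\gamma\Delta/(1-\gamma)$. A strict equilibrium with margin above $M/\gamma$, once held at every message, cannot be dislodged. If $M$ exceeds a constant depending on the game and the exploration rate, public messages lead from any initial tables to any strict equilibrium. With private messages the threshold is exact up to the factor $\gamma$, both for patient players in generic games with positive transitions and in the additive prisoner's dilemma with memory.

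**Contents.** 1. Introduction. 2. Main Theorem and its Proof. 3. Application to Equilibrium Selection by Q-tables. 4. Q-tables playing a Prisoner's Dilemma with memory. References. Appendix A. Additional Proofs.

## 1. Introduction

Pricing algorithms can learn to cooperate (Calvano et al. 2020), and one would like to know what decides whether they do. With this aim, Kerzreho 2025 extends the fluid approximation of Banchio and Mantegazza 2022 to Markov games. The new ingredient of that ODE is an average under the invariant law of the state. On a marketplace, part of an algorithm's state comes from a third party, for instance as a demand forecast. That party shapes the invariant law, so the ODE becomes a control system. We ask how much of the outcome it decides.

Our platform makes no payment and changes no reward or transition. It sees the current shock before the players act, and it sends messages. We prove three results about the fluid limit.

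- **Foresight equals control** (Theorem 1). For one-step tabular learners whose initial values recur across messages, the platform approximately reaches every table that it could reach by choosing the shocks. Its power therefore depends only on the support of the shock. An event of probability $10^{-9}$ serves it as well as one of probability $1/2$.
- **A threshold for equilibrium selection** (Theorem 2). For Q-tables at low temperature, an additive shock of range $\Delta$ acts as an incentive of size $\gamma\Delta/(1-\gamma)$, although it changes no best response. Equilibria with a large enough margin resist all messages. If the incentive is large enough, a finite campaign of public messages installs any strict equilibrium from any initial tables, and that equilibrium persists after the messages stop. For private messages, patient players and generic games with positive transitions, we locate the threshold up to the factor $\gamma$.
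- **The prisoner's dilemma** (Theorem 3). In the example of Kerzreho 2025, at low temperature and with private messages, we compute the critical range up to the factor $\gamma$ whenever win-stay, lose-shift is a strict equilibrium.

Corollary 2 transfers these selection results to the stochastic algorithms, with a platform that never sees their tables.

The closest work is Lu et al. 2023, where an adversary also appends messages to a learner's state. They prove that tabular learners are unaffected by messages that are a fixed function of the state, and they manipulate neural learners in experiments. The steering theorems of Zhang et al. 2023 and Yorulmaz and Başar 2026 use payments, and Huang and Zhu 2020 falsify costs. Wang and Ye 2026 compare the profits of Q-learners under several rules for disclosing demand. Bertrand et al. 2025 prove convergence to cooperation without a platform, for a shared table with suitably optimistic initial values. For Bayesian receivers, the power of information is constrained by the prior (Kamenica and Gentzkow 2011), in contrast with Theorem 1. We build on the known fact that, under partial observation, learned values depend on the invariant law (Singh, Jaakkola and Jordan 1994; see also Satpathy 2026).

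Our results describe what can be reached. We give no useful bound on the number of messages or on the length of a campaign, and the constant for public messages is not sharp.

Section 2 proves the equivalence, Section 3 derives the threshold, and Section 4 treats the prisoner's dilemma.

## 2. Main Theorem and its Proof

### 2.1. Set up

There are $n\ge2$ players, a finite state space $S$, and finite action sets $A^i$ with at least two elements. We write $A=\prod_iA^i$. Shocks are i.i.d. with a law $\nu$ of full support on a finite set $\Xi$. Messages belong to $\mathbb N$, and $0$ stands for silence.

For each state $s$ and message $m$, player $i$ keeps a *row* $X^i(s,m)$ in a compact convex set $\mathcal D^i\subset\mathbb R^{d_i}$. The rows attached to a message form its *block*. All norms are sup norms.

In period $k$, the platform sees $s_k$ and $\xi_k$ and sends $m^i_k$ to player $i$. The players independently draw $a_k^i\sim\pi^i(X_k^i(s_k,m_k^i))$, and then $s_{k+1}\sim T(\cdot\mid s_k,\xi_k,a_k)$. Put $G_k=(s_k,\xi_k,a_k,s_{k+1})$. Each player updates only the current row:

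$$X^i_{k+1}(s_k,m^i_k)=X^i_k(s_k,m^i_k)+\frac1N f^i\big(X^i_k(s_k,m^i_k),\,X^i_k(s_{k+1},m^i_{k+1}),\,G_k\big).\tag{1}$$

These are the one-step tabular reinforcers. They include Q-learning, expected SARSA and Q-learning with counterfactual updates.

**Assumption 1.** *Throughout the paper:*

- *$f^i(u,u',G)$ is Lipschitz in $(u,u')$, and $u+f^i(u,u',G)\in\mathcal D^i$.*
- *$\pi^i$ is Lipschitz, and its probabilities are bounded below by a positive constant.*
- *Write $s\to s'$ if $T(s'\mid s,\xi,a)>0$ for some $(\xi,a)$. There is $r\ge1$ such that a path of exactly $r$ edges leads from any state to any state.*

A *feed* consists of a finite set of tuples $m=(m^0,m^1,\dots,m^n)$ and a kernel that draws $(m_{k+1},\xi_{k+1})$ given $(m_k,G_k)$. The coordinate $m^0$ is the platform's own memory. A general feed thus chooses the shocks. We distinguish two restrictions.

- A feed is a *forecasting* feed if the $\xi$-marginal of its kernel is always $\nu$. These are the feeds that our platform can run.
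- A feed is *public* if $m^1=\dots=m^n$ always.

With the tables frozen at $x$, the process $Z_k=(s_k,m_k,\xi_k)$ is a finite Markov chain whose graph does not depend on $x$. We require it to have a single recurrent class, and we call its invariant law $\mu_x$. By Assumption 1, there is $\kappa>0$ such that every pair $(s,\xi)$ has $\mu_x$-probability at least $\kappa$, for every $x$ and every forecasting feed.

Let $b_z(x)$ be $N$ times the expected increment (1) given $Z_k=z$ and $X_k=x$. The fluid limit is

$$\dot x=\beta(x)=\sum_z\mu_x(z)\,b_z(x).\tag{2}$$

A *schedule* is a finite sequence of feeds, each run for a given fluid time. One unit of fluid time is $N$ periods. A schedule uses finitely many messages, and the other blocks do not move.

**Proposition 1.** *The field $\beta$ is Lipschitz. Under any schedule, $X_{\lfloor Nt\rfloor}$ converges in probability to the solution of (2) as $N\to\infty$, uniformly in $t$ and in the initial condition. On any time interval, the empirical law of $(s_k,a_k)$ converges in the same way to the time average of its invariant law along that solution.*

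This is a version of the approximation theorem of Kerzreho 2025. The appendix contains a short standard proof.

### 2.2. Theorem and its proof

Call the initial tables *redundant* if the block of each message is a cluster point of the sequence of all blocks. This holds when all messages start from the same values. It holds almost surely when the blocks are i.i.d.

**Theorem 1.** *Let the initial tables be redundant, and let $x^*$ be the endpoint of (2) under a schedule that may choose the shocks. For every finite $\Lambda\subset\mathbb N$ and every $\delta>0$, some forecasting schedule ends within $\delta$ of $x^*$ on the blocks of $\Lambda$. If the first schedule is public, the second can be taken public.*

*Proof.* Enlarge $\Lambda$ so that it contains every message used by the given schedule.

**Step 1. Moves.** Consider tables indexed by a finite set of *labels*. A *move* is specified by a state $s$, a shock $\xi$, labels $\ell=(\ell^1,\dots,\ell^n)$, a kernel $K(\ell'\mid a,s')$ on such tuples, and a duration $h$. Applied to $x$, it replaces each row $x^i(s,\ell^i)$ by $u^i(h)$, where $u^i(0)=x^i(s,\ell^i)$ and

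$$\dot u^i=\mathbb E\,f^i\big(u^i,\ x^i(s',\ell'^{\,i}),\ (s,\xi,a,s')\big).\tag{3}$$

Here $a\sim\bigotimes_j\pi^j(u^j)$, $s'\sim T(\cdot\mid s,\xi,a)$ and $\ell'\sim K(\cdot\mid a,s')$. During a move, the shock is fixed and the continuation rows are frozen. A move is public if $\ell$ and $\ell'$ each give all players the same label.

**Step 2. Splitting.** Fix a feed and tables $x$. For each $z=(s,m,\xi)$ in turn, apply the move with state $s$, shock $\xi$, labels $(m^1,\dots,m^n)$, the message kernel of the feed, and duration $h\mu_x(z)$. Its velocity is $b_z(x)+O(h)$. The whole sweep therefore maps $x$ to
$$x+h\beta(x)+O(h^2),$$
uniformly in $x$. Since $\beta$ is Lipschitz, repeated sweeps converge to the flow of (2) as $h\to0$. Hence $x^*|_\Lambda$ is a limit of tables obtained from the initial ones by finitely many moves.

**Step 3. Copies.** Fix the initial tables. Call a table $x$ on a finite set of labels *available* if the following holds for all $L$ and $\delta>0$. There are a forecasting schedule and injections $\varphi_1,\dots,\varphi_L$ from the labels into $\mathbb N$, with disjoint ranges, such that the final block of each message $\varphi_l(\ell)$ is within $\delta$ of the block of $\ell$ in $x$. We call the $\varphi_l$ *copies* of $x$. In the public case, the schedule must be public.

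By redundancy, the initial table on $\Lambda$ is available through the empty schedule, with $\varphi_1$ the identity. By Lemma 1 below, moves and limits preserve this property. Step 2 then gives the theorem. $\square$

**Lemma 1.** *For arbitrary initial tables, availability is preserved by deleting or duplicating a label, by limits and by moves. Limits and moves also preserve a prescribed first copy. The same holds for public schedules and public moves.*

*Proof.* Deletion and limits are immediate. To duplicate a label, start from $2L$ copies.

Consider a move applied to an available table $x$. Produce $L+L'$ copies with accuracy $\delta'$. The last $L'$ form a *reserve*. For $l=1,\dots,L$ in turn, run the following forecasting feed, in which $j$ is a uniform reserve index drawn afresh in every period.

- If the previous period was not active and the current state and shock are $(s,\xi)$, the period is *active* with probability $1/2$. In an active period, player $i$ receives $\varphi_l(\ell^i)$.
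- Just after an active period, the platform draws $\ell'$ from $K$, and player $i$ receives $\varphi_j(\ell'^{\,i})$.
- In all other periods, everyone receives $\varphi_j(\ell_0)$ for a fixed label $\ell_0$.

From any configuration, the chain can avoid active periods and reach a fixed configuration of the third kind. It therefore has a single recurrent class. The invariant frequency $\omega$ of active periods satisfies $\omega\ge\frac12(\kappa-\omega)$, so $\omega\ge\kappa/3$.

Run the feed until $\int\omega\,dt=h$, which takes at most $3h/\kappa$. Each reserve copy is shown with frequency at most $1/L'$. During all $L$ phases, the reserve thus stays within
$$\delta''=\delta'+\frac{3Lh\|f\|_\infty}{\kappa L'}$$
of $x$.

Copy $l$ changes only in the active periods of phase $l$. In the time $\int\omega\,dt$, its rows solve (3) up to an error $O(\delta'')$. By Grönwall's lemma, it ends within $O(\delta'')$ of the result of the move. It remains to take $\delta'$ small and $L'$ large. The feed is public when the move is. $\square$

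Each unwanted shock is absorbed by the reserve, where it is spread too thinly to matter. Since feeds that choose the shocks do not involve $\nu$, we get the following consequence.

**Corollary 1.** *From redundant initial tables, the closure in the product topology of the set of endpoints of forecasting schedules depends on $\nu$ only through its support.*

## 3. Application to Equilibrium Selection by Q-tables

### 3.1. Framework

From now on, $T$ does not depend on the shock and player $i$ earns $R^i(s,a)+\xi$. The shock is real with mean zero. Its extreme values are $\xi_-$ and $\xi_+$, and we put
$$\Delta=\xi_+-\xi_-,\qquad M=\frac{\gamma\Delta}{1-\gamma}.$$

The players are the Q-tables of Kerzreho 2025. Rows lie in $[-B,B]^{A^i}$, for a fixed $B\ge(\|R\|+\max|\xi|)/(1-\gamma)$. For $b\in A^i$,

$$f^i(u,u',G)(b)=\alpha_i\mathbb 1\{b=a^i\}\big(R^i(s,a)+\xi+\gamma\max u'-u(b)\big),$$

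$$\pi^i(u)(b)=(1-\varepsilon)\frac{e^{u(b)/\tau}}{\sum_{b'}e^{u(b')/\tau}}+\frac{\varepsilon}{\#A^i},$$

with $\alpha_i\in(0,1]$, $\tau>0$ and $\gamma,\varepsilon\in(0,1)$. The *value* of a row is its largest entry. Its *gap* is the difference between its two largest entries. In (2), each entry satisfies

$$\dot x_j=\lambda_j(t)\big(v_j(t)-x_j\big).\tag{4}$$

The rate $\lambda_j$ is $\alpha_i$ times the frequency with which the entry is used. The *target* $v_j$ is the mean of $R^i+\xi+\gamma\max u'$ over those uses.

Let $\mathcal Y$ be the set of stationary profiles in which each action of player $i$ has probability at least $\varepsilon/\#A^i$. We identify a pure policy $e^i:S\to A^i$ with its version with exploration $\varepsilon$. Every policy $y^i$ of a profile in $\mathcal Y$ is then a convex combination of pure ones.

For $y\in\mathcal Y$, let $Q^i_y$ solve the Bellman equation against $y^{-i}$:
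$$Q^i_y(s,b)=\mathbb E_{y^{-i}}\big[R^i(s,a)+\gamma V^i_y(s')\mid a^i=b\big],\qquad V_y^i(s)=\max_bQ^i_y(s,b).$$
When the platform is silent, the rest points of the silent block are the $Q_y=(Q^i_y)_i$ with $y=\pi(Q_y)$. The *margin* of a pure profile $e$ is
$$\Gamma(e)=\min_{i,\ s,\ b\ne e^i(s)}\big[Q_e^i(s,e^i(s))-Q^i_e(s,b)\big].$$
We call $e$ a *strict equilibrium* if $\Gamma(e)>0$. Put $\Gamma^*=\max(0,\max_e\Gamma(e))$.

**Definition 1.** *A profile $y$ is **reachable** if for every $\delta>0$ there is $\tau_0>0$ with the following property. For all $\tau\le\tau_0$ and all initial tables, some forecasting schedule brings the silent block within $\delta$ of $Q_y$. It is **publicly reachable** if these schedules can be public.*

*A pure profile $e$ is a **trap** if, for all small $\tau$, when every block starts at $Q_e$, the profile $e$ stays greedy at every message under every schedule.*

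Reachability does not assume redundancy. If $e$ is a trap, no other strict equilibrium is reachable.

### 3.2. The threshold

**Theorem 2.**

(a) *If $M<\gamma\,\Gamma(e)$, then $e$ is a trap.*

(b) *There is a constant $C$, depending only on $R$, $T$ and $\varepsilon$, such that every strict equilibrium is publicly reachable whenever $M\ge C$.*

(c) *Suppose that all transition probabilities are positive and that $R$ lies outside a certain finite union of hyperplanes. There is $\gamma_0<1$, depending only on $R$, $T$ and $\varepsilon$, such that every $y\in\mathcal Y$ is reachable whenever $\gamma\ge\gamma_0$ and $M>\Gamma^*$.*

When $\Delta=0$, every strict equilibrium is a trap. For any $\Delta>0$, part (b) applies to patient enough players. In the setting of (c), the critical range lies between $(1-\gamma)\Gamma^*$ and $(1-\gamma)\Gamma^*/\gamma$.

In the proofs, $o(1)$ tends to zero with $\tau$, uniformly in the initial tables. A row whose gap exceeds a fixed positive number plays within $o(1)$ of its greedy action with exploration $\varepsilon$. We use Lemmas 2 and 3, stated after the proofs, and the constant $H$ of Lemma 3.

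*Proof of (a).* Let $\bar\xi=(\xi_++\xi_-)/2$, and let every block of $x^*$ be $Q_e+\bar\xi/(1-\gamma)$. Choose $\varrho$ with
$$\frac{\Delta}{2(1-\gamma)}<\varrho<\frac{\Gamma(e)}2.$$
Since $|\bar\xi|\le\Delta/2$, we start with $\|x-x^*\|<\varrho$. While this holds, $e$ is greedy at every message with gap at least $\Gamma(e)-2\varrho$. So every player faces opponents who play within $o(1)$ of $e$, whatever the messages and the shock. For any feed,
$$|v_j-x_j^*|\le\gamma\|x-x^*\|+\Delta/2+o(1).$$
Lemma 2 with $\lambda_0=0$ shows that $\|x-x^*\|<\varrho$ for ever. $\square$

For (b) and (c), note that the initial blocks have a cluster point. It is an available table with one label. We enlarge this table by Lemma 1, applying moves to duplicates so that the earlier labels are kept.

*Proof of (c).* **Step 1. Bellman updates.** Fix a player $i$, a shock $\xi$, a label with policy $y^j$ for each $j\ne i$, and labels $\ell(s,b)$. Write $V^i(s',\ell)$ for the value of a row. We can add a label at which the block of player $i$ is

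$$(s,b)\mapsto\mathbb E_{y^{-i}}\big[R^i(s,a)+\xi+\gamma V^i(s',\ell(s,b))\mid a^i=b\big].\tag{5}$$

Indeed, for each state apply many short moves. In each move, give the opponents fresh duplicates of their labels, and delete these afterwards. In the limit of short moves, the row of player $i$ solves (4) with constant targets (5) and rates bounded below. It converges to (5).

Iterating (5) is value iteration. So, for any $\xi\in\Xi$, we can add a label at which player $i$ has the block $Q_y^i+\xi/(1-\gamma)$.

**Step 2. Two rules.** Call a pure policy *stored* if it is greedy at some label, with a gap bounded below independently of $\tau$ and of the initial tables. The *regret* of a pure policy $d^i$ against $y$ is $\max_s[V^i_y(s)-Q^i_y(s,d^i(s))]$.

Take the labels with blocks $Q^i_y+\xi_\pm/(1-\gamma)$. In (5), let $\ell(s,b)$ be the higher one if $b=d^i(s)$, and the lower one otherwise. The result is
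$$Q^i_y(s,b)+M\,\mathbb 1\{b=d^i(s)\}+\text{constant}.$$
If the regret is below $M$, then $d^i$ is greedy with gap at least $M$ minus the regret. In particular, best responses to the policies of the first label can be stored. Since $Q_y$ is continuous in $y$, we also obtain:

*Rule 1.* A pure policy with regret less than $M$ against stored policies of the opponents can be stored.

We may instead use in (5) the labels with blocks $Q^i_y+\xi/(1-\gamma)$ and $Q^i_{y'}+\xi/(1-\gamma)$. The action $d^i(s)$ then leads by at least $\gamma(\min V^i_y-\max V^i_{y'})-2\|R\|$. This gives:

*Rule 2.* If $\gamma(\min V^i_e-\max V^i_{e'})>2\|R\|$ for two stored profiles $e,e'$, then every pure policy of player $i$ can be stored.

**Step 3. Genericity.** As $\gamma\to1$, $(1-\gamma)V^i_e(s)$ tends to the optimal average reward against $e^{-i}$. That reward is a maximum of finitely many linear forms in $R^i$, each given by an invariant law of $(s,a)$. Since $T>0$, such a law charges every state and therefore determines $e^{-i}$.

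Outside finitely many hyperplanes, the optimal average rewards against $e^{-i}\neq e'^{-i}$ thus differ. For $\gamma\ge\gamma_0$, the inequality of Rule 2 holds for every such pair, in one order or the other.

**Step 4. Storing every policy.** By Step 2, some pure profile $e$ is stored. Some player $j$ has a policy $d^j\ne e^j$ with regret less than $M$ against $e$. If $\Gamma(e)<0$, take a best response of a player who is not best responding. Otherwise, change one action that attains $\Gamma(e)\le\Gamma^*<M$.

Rule 1 stores $d^j$. Rule 2 then stores all pure policies of the players $i\ne j$. A further use of Rule 2 stores those of $j$.

**Step 5. Installation.** Write each $y^j$ as a convex combination of pure policies. Produce $L$ copies of our table that avoid message $0$. For $i=1,\dots,n$ in turn, run the following feed, which ignores the shock. Player $i$ receives $0$. Independently for each $j\neq i$, the platform draws a pure policy with the weights of $y^j$ and sends its label in a uniformly drawn copy.

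The rates of the silent block of $i$ are bounded below independently of $L$. While the copies stay within $\tau^2$ of their nominal values, the opponents play within $o(1)$ of $y^{-i}$. By Lemma 2, the silent block of $i$ then comes within $\delta$ of $Q^i_y$, in a time independent of $L$.

Copies move at speed $O(1/L)$, so the condition on them holds if they are accurate and numerous enough. The silent block of $i$ does not move in the other phases. $\square$

With public messages, we cannot freeze the opponents while one player learns, and their joint dynamics need not converge. We get around this by making two labels follow the same path of policies at different levels of value.

*Proof of (b).* Suppose that our table has two labels $-$ and $+$, with values $V^i_\pm(s)$. Put $d^i=V^i_+-V^i_-$. Consider public moves at a state $s$ which continue to $+$ with probability $w(a)$, and to $-$ otherwise. By concatenation and limits, the rows of a further label can follow any solution of

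$$\dot u^i(b)=\alpha_i\pi^i(b)\Big[\theta+\mathbb E\big(R^i(s,a)+\gamma V^i_-(s')+\gamma w(a)d^i(s')\mid a^i=b\big)-u^i(b)\Big].\tag{6}$$

Here $\pi^i=\pi^i(u^i)$, and $\theta(t)\in[\xi_-,\xi_+]$ and $w(t)\in[0,1]^A$ are continuous controls. Intermediate values of $\theta$ come from rapidly alternating the two extreme shocks. Each state is treated separately.

**Step 1. A positive difference.** Use the first label as both $-$ and $+$. Run (6) for a short time on two of its duplicates, with $\theta=\xi_-$ and $\theta=\xi_+$. Every entry ends higher in the second. This gives a new pair of labels with $d^i(s)>0$ for all $i$ and $s$.

**Step 2. A constant difference.** We first remove ties. Since $d^i>0$, equality of the expectations in (6) for two actions is a nontrivial affine condition on $w$. Choose a constant $w$ that violates all these conditions at time $0$. Tied entries then have different velocities. After a short time, each player has a unique greedy action $b^i_*$.

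From these rows, run a reference solution with $\theta=0$ and $w=1/2$. For each $i$, choose a joint action $a_{[i]}$ in which only player $i$ is greedy. The control $w(a_{[i]})$ enters the equation of $u^i(b^i_*)$ with a positive coefficient. It does not enter that of $u^j(b_*^j)$ for $j\ne i$.

We can therefore set these $n$ controls by feedback so that, in a second solution, each $u^i(b_*^i)$ exceeds its reference value by exactly $\eta t$. At time $0$, the controls are $1/2+O(\eta)$. For small $\eta$ and a short time $t_0$ common to all states, they remain admissible and the greedy actions do not change. The two endpoints form a pair with $d^i(s)\equiv d=\eta t_0>0$.

**Step 3. Amplification.** Given a pair with constant difference $d>0$, put
$$\zeta=\frac{1-\gamma}4,\qquad d'=\Delta+\gamma(1-2\zeta)d.$$
Starting from any label, let $u(t)$, $t\ge0$, solve (6) with $\theta=\xi_-$ and $w=\zeta$. Let $\pi^i_t$ be its policies. Let $h$ increase smoothly from $h(0)=0$ to $1$, with $\dot h\le\eta$. Define $z^i$ by
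$$\frac{\#A^i}{\alpha_i}\,\dot z^i=d'h-z^i,\qquad z^i(0)=0.$$
Then $z^i\to d'$ and $|\dot z^i|\le d'\eta$. Consider the controls

$$\theta=\xi_-+\Delta h,\qquad w(a)=\zeta+(1-2\zeta)h+\frac1{\gamma d}\sum_j\frac{\dot z^j}{\alpha_j}\Big(\frac1{\pi^j_t(a^j)}-\#A^j\Big).$$

They are admissible for small $\eta$. We claim that they produce the solution $u^i(b)+z^i$.

Adding a constant to a row does not change its policy, and the $j$-th term of the sum has mean zero under $\pi^j_t$. The bracket in (6) therefore exceeds its reference value by
$$d'h+\frac{\dot z^i}{\alpha_i}\Big(\frac1{\pi_t^i(b)}-\#A^i\Big)-z^i=\frac{\dot z^i}{\alpha_i\pi^i_t(b)}.$$
This proves the claim. Along times $t\to\infty$ at which $u(t)$ converges, we obtain a new pair with constant difference $d'$.

Now iterate. The differences converge to $\Delta/((1-\gamma)(1+\gamma/2))$, which exceeds $\Delta/(2(1-\gamma))$. Moreover, each limiting entry of $u(t)$ lies between the infimum and the supremum of its targets. So the successive functions $V^i_-$ satisfy the hypothesis of Lemma 3, with $c_k=\xi_-+\gamma\zeta d$. After finitely many iterations,
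$$\gamma d\ge M/2,\qquad\operatorname{osc}V^i_\pm\le H+1,$$
where $\operatorname{osc}=\max-\min$.

**Step 4. Penalties.** Let $e$ be a strict equilibrium. The function $F^i(s,a)=R^i(s,a)+\gamma\,\mathbb E[V^i_+(s')\mid s,a]$ has oscillation at most $H_1=2\|R\|+H+1$. With the lottery
$$w(s,a)=1-\frac1{\gamma d}\sum_jP_j(s)\mathbb 1\{a^j\ne e^j(s)\},$$
the expected reward plus discounted continuation value is
$$U^i(s,a)=F^i(s,a)-\sum_jP_j(s)\mathbb 1\{a^j\neq e^j(s)\}.$$
Let $\bar U^i(s,b)$ be its mean when $a^i=b$ and the others play $e$. We choose the penalties so that:

1. $\bar U^i(s,e^i(s))-V^i_e(s)$ is a number $\bar z^i$ independent of $s$;
2. $P_i(s)\ge\sum_{j>i}P_j(s)+H_1+1$.

The second condition is a divide-and-conquer ordering, as in Winter 2004.

Put $\varepsilon_j=\varepsilon(1-1/\#A^j)$, fix a state $s_0$, and write $P_j'(s)=P_j(s)-P_j(s_0)$. Condition 1 prescribes the $n$ sums $\sum_{j\ne i}\varepsilon_jP'_j(s)$, each at most $H_1+H$ in absolute value. Since $n\ge2$, this system is invertible. Its solution is bounded by a constant $C_1$ depending only on $R$, $T$ and $\varepsilon$.

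Take $P_j(s_0)=2^{n-j}C_2$ with $C_2=nC_1+H_1+1$. Then condition 2 holds and $\sum_jP_j(s)\le2^nC_2$. With $C=2^{n+1}C_2$, the assumption $M\ge C$ gives $w\in[0,1]$.

**Step 5. Installation.** Produce $L$ copies that avoid message $0$. For $q\in(0,1]$, consider the following public feed, which ignores the shock.

- After message $0$, send $0$ again with probability $1-q$. Otherwise draw $+$ or $-$ with the lottery $w(s,a)$, and send it in a uniformly drawn copy.
- After any other message, send $0$ with probability $1/2$, and a uniformly drawn copy of $-$ otherwise.

The silent periods are determined by independent coins and have frequency at least $1/3$. The rates of the silent block are thus bounded below, independently of $q$ and $L$. All durations below are independent of $L$, so we may assume that the copies stay within $o(1)$ of their nominal values.

Start with $q=1$. Suppose that the players $j<i$ play within $o(1)$ of $e$ from some time on. By condition 2, the infimum of the later targets of $e^i(s)$ exceeds the supremum of those of any other action by $1-o(1)$, whatever the players $j>i$ do. After a bounded time, $e^i$ is greedy with gap $1/2$ and stays so. By induction, everyone plays within $o(1)$ of $e$. The silent block then comes as close to $\bar U$ as we wish, if $\tau$ is small.

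**Step 6. Withdrawal.** For $q\in[0,1]$, define
$$x_q=(1-q)(Q_e+\gamma\bar z_q)+q\bar U,\qquad \bar z_q=\frac{q\,\bar z}{1-\gamma+\gamma q}.$$
This block has greedy profile $e$ and gaps at least $\Gamma_0=\min(\Gamma(e),1)$. By condition 1, its values are $V_e+\bar z_q$.

Hence, under the feed with parameter $q$, a silent block $x$ within $\Gamma_0/4$ of $x_q$ has targets within $\gamma\|x-x_q\|+o(1)$ of $x_q$. Lemma 2 brings it within $\min(\delta,\Gamma_0/10)$ of $x_q$.

The path $q\mapsto x_q$ is continuous, with $x_1=\bar U$ and $x_0=Q_e$. Lower $q$ to $0$ in finitely many steps, each moving $x_q$ by less than $\Gamma_0/10$, and use the silent feed for $q=0$. This ends within $\delta$ of $Q_e$. $\square$

**Lemma 2.** *Let $x$ solve (4) with $\lambda_j\ge\lambda_0\ge0$, and let $0<\varrho\le\infty$. Suppose that $|v_j-x^*_j|\le\gamma\|x-x^*\|+\eta$ whenever $\|x-x^*\|<\varrho$. If $\|x(0)-x^*\|<\varrho$ and $\bar\eta=\eta/(1-\gamma)<\varrho$, then*
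$$\|x(t)-x^*\|\le\bar\eta+\big(\|x(0)-x^*\|-\bar\eta\big)_+\,e^{-\lambda_0(1-\gamma)t}.$$

**Lemma 3.** *Let $p$ be the smallest positive transition probability multiplied by $\prod_i(\varepsilon/\#A^i)$, and put $H=2r\|R\|/p^r$. Suppose that functions $V_k$ on $S$ and constants $c_k$ satisfy, for every edge $s\to s'$,*
$$-\|R\|+\gamma\big[(1-p)\min V_k+pV_k(s')\big]\ \le\ V_{k+1}(s)-c_k\ \le\ \|R\|+\gamma\max V_k.$$
*Then $\limsup_k\operatorname{osc}V_k\le H$.*

Both lemmas are proved in the appendix.

### 3.3. Back to the stochastic algorithms

The schedules above depend on the initial tables. Trial and error removes this dependence.

**Corollary 2.** *Let $e$ be a reachable strict equilibrium, and let $\delta>0$. For all small $\tau$, and then all large $N$, the platform has a strategy with the following properties. It uses the game, the learning parameters and the observed states, shocks and actions, but not the tables. From any initial tables, almost surely and in the sense of upper limits:*

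- *a nonzero message is sent in at most a fraction $\delta$ of the periods;*
- *the empirical law of $(s_k,a_k)$ is within $\delta$ in total variation of the invariant law of $e$.*

*The messages are public if $e$ is publicly reachable.*

*Proof.* Let $\mathcal O$ be the set of tables whose silent block is at distance less than $\Gamma(e)/4$ from $Q_e$. For small $\tau$, Lemma 2 shows that the silent ODE never leaves $\mathcal O$. On $\mathcal O$, the silent invariant law of $(s,a)$ is within $\delta/4$ of that of $e$.

The set of all tables is compact in the product topology. The tables that a given schedule sends into $\mathcal O$ form an open set, and these sets cover it. So finitely many schedules suffice, say $J$ of them, each lasting at most $t_0$.

The platform repeats the following *attempt*. It runs one of the $J$ schedules, drawn uniformly. It then stays silent for successive windows of $N$ periods. A window *passes* if its empirical law is within $\delta/2$ of the invariant law of $e$. The attempt ends at the first window that fails.

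Fix an integer $k_0\geq 4J(t_0+1)/\delta$. By Proposition 1, for large $N$ an attempt passes at least $k_0$ windows with probability at least $1/(2J)$, whatever the past. Each attempt spends at most $(t_0+1)N$ periods outside passing windows.

If there are infinitely many attempts, the law of large numbers for bounded martingale differences bounds the upper density of these periods by $2J(t_0+1)/k_0\le\delta/2$. Otherwise their density is zero. Both claims follow. $\square$

## 4. Q-tables playing a Prisoner's Dilemma with memory

Consider the game of Kerzreho 2025, with $1<g<2$. The state is the last pair of actions.

| | C | D |
|---|---|---|
| **C** | $(2g,\,2g)$ | $(g,\,2+g)$ |
| **D** | $(2+g,\,g)$ | $(2,\,2)$ |

Cooperating costs $c=2-g$ and gives $g$ to the opponent. Always defecting (AllD) is a strict equilibrium with margin $c$. Win-stay, lose-shift (WSLS) cooperates when the two last actions agree. Put $\bar\varepsilon=1-\varepsilon$ and
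$$\Gamma_W=\gamma\bar\varepsilon(\bar\varepsilon g-c)-c.$$
We assume $\Gamma_W>0$. By Lemma 4 below, WSLS is then a strict equilibrium with margin $\Gamma_W$.

Transitions are deterministic, so Theorem 2(c) does not apply. The threshold can nevertheless be computed, with no further condition on $\gamma$.

**Theorem 3.** *Assume $\Gamma_W>0$, and allow private messages.*

(a) *WSLS is reachable if $M>c$, and is not reachable if $M<\gamma c$.*

(b) *Every $y\in\mathcal Y$, including AllD, is reachable if $M>\max(c,\Gamma_W)$. If $M<\gamma\max(c,\Gamma_W)$, then AllD or WSLS is a trap.*

*Proof.* The negative statements follow from Theorem 2(a). For the positive ones, note that Steps 1, 2 and 5 of the proof of Theorem 2(c) hold in every game. So some pure policy is stored, and Rule 1 applies.

Let $M>c$. Successive best responses can be stored, alternately for the two players. By Lemma 4, we arrive at AllD, at WSLS, or at grim trigger as a best response to itself.

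- At grim trigger, always cooperating has regret at most $c$ and can be stored. Its best response is AllD.
- Against AllD, every policy has regret at most $c$. All policies of one player can be stored, and then all those of the other.
- At WSLS, both players can store WSLS. If $M>\Gamma_W$, then AllD can be stored too.

In every case WSLS is stored for both players. Under the hypothesis of (b), every pure policy is stored. The installation step concludes the proof. $\square$

**Lemma 4.** *From every pure policy, some chain of best responses leads to AllD, to WSLS, or to grim trigger as a best response to itself. In the last case, always cooperating has regret at most $c$ against grim trigger. If $\Gamma_W>0$, then WSLS has margin $\Gamma_W$, and AllD has regret $\Gamma_W$ against it.*

Take the values $g=1.5$, $\varepsilon=0.1$ and $\gamma=0.9$ of Kerzreho 2025, but at low temperature. Then $\Gamma_W=0.1885$. If $\Delta<1/20$, no messages dislodge learners who hold the competitive table at every message. If $\Delta>1/18$, messages alone lead any two tables to the cooperative equilibrium. The stage payoffs range from $1.5$ to $3.5$, so the critical range is under 3% of theirs.

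## Appendix A. Additional Proofs

### A.1. Proposition 1

We use the Poisson equation, as in Benveniste, Métivier and Priouret 1990. It suffices to treat one feed. Let $\mathsf P_x$ be the transition matrix of $Z$.

On stochastic matrices with a single recurrent class, the invariant law $\mu$ and the inverse of $I-\mathsf P+\mathbf 1\mu$ are smooth functions of $\mathsf P$. By compactness, $\beta$ and
$$\psi_x=(I-\mathsf P_x+\mathbf 1\mu_x)^{-1}b(x)$$
are bounded and Lipschitz in $x$. We have $\psi_x-\mathsf P_x\psi_x=b(x)-\beta(x)$, so

$$\begin{aligned}b_{Z_k}(X_k)-\beta(X_k)={}&\big[\psi_{X_k}(Z_k)-\psi_{X_{k+1}}(Z_{k+1})\big]\\&+\big[\psi_{X_{k+1}}(Z_{k+1})-\psi_{X_k}(Z_{k+1})\big]\\&+\big[\psi_{X_k}(Z_{k+1})-\mathsf P_{X_k}\psi_{X_k}(Z_k)\big].\end{aligned}$$

The first term telescopes, the second is $O(1/N)$, and the third is a bounded martingale difference. The quantity $N(X_{k+1}-X_k)-b_{Z_k}(X_k)$ is also a bounded martingale difference. Doob's inequality gives
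$$\mathbb E\max_{k\le Nt_0}\Big\|X_k-X_0-\frac1N\sum_{l<k}\beta(X_l)\Big\|=O(N^{-1/2}),$$
uniformly in the initial condition. Grönwall's lemma gives the convergence. For the empirical law, apply the same argument with extra coordinates that increase by $1/N$ at each visit to $(s,a)$. $\square$

### A.2. Lemma 2

Put $E(t)=\|x(t)-x^*\|$ and suppose that $\bar\eta<E<\varrho$. At every coordinate attaining $E$, the derivative of $|x_j-x^*_j|$ is at most
$$\lambda_j(\gamma E+\eta-E)\le-\lambda_0(1-\gamma)(E-\bar\eta).$$
The upper right derivative of $E$ satisfies the same bound. So $E$ never reaches $\varrho$, and the estimate follows by integration. $\square$

### A.3. Lemma 3

By subtracting suitable constants from the $V_k$, we may assume $c_k=0$. Then
$$\min V_{k+j}\ge\gamma^j\min V_k-j\|R\|,\qquad\max V_{k+j}\le\gamma^j\max V_k+j\|R\|.$$
Suppose that a path of $j$ edges leads from $s$ to a maximiser of $V_k$. Induction on $j$ gives
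$$V_{k+j}(s)\ge\gamma^j\big(\min V_k+p^j\operatorname{osc}V_k\big)-j\|R\|.$$
For $j=r$, this holds for every $s$. Therefore $\operatorname{osc}V_{k+r}\le(1-p^r)\operatorname{osc}V_k+2r\|R\|$, which proves the lemma. $\square$

### A.4. Lemma 4

Best responses among memory-one policies are studied by Meylahn and Janssen 2022. We derive what we need directly.

Write the opponent's policy as $p_{CC}p_{CD}p_{DC}p_{DD}$. The first index is the opponent's own last action, and $1$ means C. Thus AllD is $0000$, grim trigger is $1000$ and WSLS is $1001$.

Our decision problem depends on the state only through the action $z\in\{0,1\}$ that the opponent intends to play. The opponent cooperates with probability $\chi_z=\varepsilon/2+\bar\varepsilon z$. Let $W=V(1)-V(0)$ in this two-state problem. Up to a constant,
$$Q(z,b)=\bar\varepsilon gz-c\,\mathbb 1\{b=C\}+\gamma W\big[\chi_zp_{Cb}+(1-\chi_z)p_{Db}\big].$$
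Playing at $z=1$ an action that is optimal at $z=0$ shows that $W\ge\bar\varepsilon g-\gamma|W|$. Hence $W>0$.

Put $\iota_C=p_{CC}-p_{CD}$ and $\iota_D=p_{DC}-p_{DD}$. The advantage of C over D is
$$-c+\gamma W\big[\chi_z\iota_C+(1-\chi_z)\iota_D\big].\tag{7}$$

If $\iota_C\le0$ and $\iota_D\le0$, then AllD is the best response. This covers nine policies, among them $1111$, $1101$ and $0001$.

In the other seven cases, (7) is monotone in $z$ with the sign of $\iota_C-\iota_D$. So either some best response is constant, which leads to AllD, or the best response is unique and given by the table below. It matches the opponent's intention if $\iota_C>\iota_D$, and opposes it if $\iota_C<\iota_D$.

| Opponent | 1000 | 1001 | 1010 | 1011 | 0010 | 0110 | 1110 |
|---|---|---|---|---|---|---|---|
| Non-constant best response | 1000 | 1001 | none | 1101 | 1011 | 1001 | 0001 |

Following the table proves the first claim. Against grim trigger, $\iota_C$ and $\iota_D$ are nonnegative, so (7) is at least $-c$. This proves the second claim.

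Finally, evaluating WSLS against itself gives $W=\bar\varepsilon g-c$. With this value, (7) equals $\Gamma_W$ at $z=1$ and $-\Gamma_W-2c$ at $z=0$. When $\Gamma_W>0$, WSLS therefore solves the Bellman equation. Its margin is $\Gamma_W$, which is also the regret of AllD against it. $\square$
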